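# Oblique Random Forests on High-Dimensional Noise: An Exact Depth Law for Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard estimate of the training time of a random forest, of order $Tdn\log^2 n$ for $T$ trees, $d$ candidates per node and $n$ observations, presumes that all split sizes are equally likely. The analysis of Manifold Oblique Random Forests (Morf) inherits this presumption. We determine what the Gini criterion actually does in a high-dimensional model. The two classes are equally likely, and outside a small region the features are independent continuous noise. Trees are grown to purity on distinct observations, $d$ is at most polynomial in $n$, and candidate projections rarely overlap one another or that region. In this model the splits follow Aldous's critical beta-splitting law. The depth of a random training point is asymptotically normal, with center $(3/\pi^2)\log^2 n$ and variance $(144\zeta(3)/\pi^6)\log^3 n$. Neither constant depends on the dictionary or on $d$. The sorting cost is therefore at least $(2/\pi^2-o(1))\,Tdn\log^3 n$ with high probability, so the standard estimate cannot be made into a distribution-free average-case bound.

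## 1 Introduction

Decision forests owe part of their popularity to fast training [2]. Sparse Projection Oblique Randomer Forests (Sporf) [3] and Manifold Oblique Random Forests (Morf) [1] aim to keep this advantage while splitting on sparse sums and patch sums of features. The cost of all these methods depends on how evenly the greedy criterion divides each node.

Li et al. [1], following Louppe [4], analyze a simplified setting in which every split size is equally likely. A typical training point then has depth about $2\log n$, and Morf with patches of size at most $H\times W$ trains in time $O(TdHWn\log^2 n)$. They caution that uninformative candidates favor splits near the edge of a node, which makes trees deeper. They expect more flexible candidates to make this situation less common.

We compute the size of the effect when it does occur. Our setting has balanced classes, independent noise features outside a small region, and rarely overlapping candidates (Section 4). There, a split at fraction $u$ of a large node with $N$ points has asymptotic density
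$$\frac{1}{2\log N}\cdot\frac1{u(1-u)} .$$
This is the critical beta-splitting law, which Aldous introduced as a model for phylogenetic trees [10]. We establish it with an error small enough to be summed along a whole branch. The result is a central limit theorem for the depth and a lower bound of order $Tdn\log^3n$ on the sorting cost. Within this setting, neither a richer dictionary nor polynomially many candidates changes the constants.

## 2 Background and Related Work

### 2.1 Oblique Forests

The data $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, are independent and identically distributed. A dictionary is a set of nonzero vectors, called atoms, with a sampling distribution $f_{\mathcal A}$. At each node a tree draws $d$ atoms, sorts the node along each projection, and selects the cut with the largest decrease in Gini impurity. Random forests (RF) use standard basis vectors, Sporf uses sparse sign vectors, and Morf uses indicators of patches.

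Consider a node with $N$ points, a fraction $\rho$ of which have label 1. For a given ordering, let $S_k$ be the number of ones among the first $k$ labels, minus $k\rho$. The node has size-weighted impurity $2N\rho(1-\rho)$, and a cut after position $k$ lowers it by
$$G_k=Z_k^2,\qquad Z_k=S_k\sqrt{\frac{2N}{k(N-k)}} .$$
We locate the cut by $x_k=\log\frac{k}{N-k}$. All logarithms are natural.

### 2.2 End Cuts

Breiman et al. [5] showed that on noise the best cut tends to lie near an end of the node, and Ishwaran [6] extended this. Cattaneo, Klusowski and Yu [7] quantify the preference and derive lower bounds on estimation error. Xu, Cai and Tan [8] extend it to weak signals. These results describe likely cuts. Depth, however, is governed by the unlikely cuts that remove a constant fraction of the node, and we need their probability to high relative accuracy. Hocking [9] computes best and worst cases for binary segmentation. We know of no earlier result that gives the leading constant or the fluctuations of the depth of a fully grown Gini tree on continuous noise features.

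### 2.3 Critical Beta-Splitting

In Aldous's model [10], a set of size $N$ splits into sizes $k$ and $N-k$ with probability proportional to $1/(k(N-k))$. Aldous and Pittel [11, Theorem 1.7] prove that the depth of a random leaf is asymptotically normal, with center $\log^2n/(2\zeta(2))$ and variance $2\zeta(3)\log^3n/(3\zeta(2)^3)$. The split law is the definition of their model, whereas we must derive it from the algorithm. Our last step is a martingale argument, an approach also used for their continuous-time model (see [11, Section 1.2]).

## 3 Methods

### 3.1 Overlap of a Dictionary

Let $\mathcal I$ be a set of features, possibly empty, that carries all information about the label. Define the *overlap*
$$\omega=\sup_F\ \mathbb P_{a\sim f_{\mathcal A}}\big(\operatorname{supp}(a)\cap F\neq\emptyset\big),$$
where $F$ ranges over $\mathcal I$ and the supports of the atoms.

Suppose that $\mathcal I$ lies within the support of one atom. Then $\omega=1/p$ for RF, and $\omega\le s^2/p$ for Sporf with at most $s$ nonzero entries. For Morf with uniformly placed patches, $\omega\le 4HW/p$.

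### 3.2 The Fresh Chain

We compare a branch of the tree with a Markov chain on pairs $(N,\rho)$, started from the size and class fraction of the sample. In one step, the *fresh chain* takes $d$ independent uniform orderings of its $N$ labels and finds the cut $k^*$ with the largest gain. It then moves to a child chosen with probability proportional to size. It stops at a pure state. We write $x^*=x_{k^*}$.

As a function of $x_k$, the statistic $Z_k$ is close to a stationary Ornstein–Uhlenbeck process. This observation goes back to Darling and Erdős [12] and is standard in change-point analysis [13]. Maximizers of stationary processes on long intervals are known to be nearly uniform under mixing conditions [14]. To obtain an explicit rate that is uniform in $d$, we wrap the process around a circle of length $2\log N$, where its maximizer is exactly uniform. The approximation fails near the two ends of the node. This affects a central cut only when the center and an end both have large gains, which has probability about $1/\log^2N$.

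## 4 Theoretical Results

The dimension, the data distribution, the dictionary and $d$ may all depend on $n$. Limits are as $n\to\infty$.

**Specifications**

1. Each tree is grown on $n$ distinct observations until its leaves are pure. At each node, $d$ atoms are drawn independently from $f_{\mathcal A}$ and all thresholds are examined. Ties between atoms are broken uniformly at random, and ties within an atom go to the lowest threshold.
2. For a fixed $\alpha$ we have $1\le d\le n^\alpha$, and $d\,\omega\log^4n\to0$.

**Assumptions**

1. $\mathbb P(Y=1)=1/2$.
2. The features outside $\mathcal I$ are mutually independent, have continuous distributions, and are jointly independent of $(Y,X_{\mathcal I})$.

For example, take Morf with bounded patches and the default $d=\lceil\sqrt p\rceil$, applied to images with independent Gaussian pixels. Specification 2 holds when $p$ is at most polynomial in $n$ and $p/\log^8n\to\infty$. The label may be a fair coin. It may also be the sign of one fixed patch sum, in which case a perfect tree of depth one exists but a typical branch never draws a useful atom.

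### 4.1 Split Location

**Theorem 1.** *Under Specifications 1–2 and Assumptions 1–2, let $k^*$ be the size of the left child of the root. For fixed $0<a<b<1$,*
$$\mathbb P\Big(a\le \frac{k^*}{n}\le b\Big)=\frac{1+o(1)}{2\log n}\int_a^b\frac{du}{u(1-u)} .$$

Proposition 1 in Appendix A gives a quantitative version, which applies at all large, nearly balanced states of the fresh chain.

### 4.2 Tree Depth

**Theorem 2.** *Under Specifications 1–2 and Assumptions 1–2, let $D$ be the depth of a uniformly chosen training point, and let $N_0=n,N_1,\dots,N_D$ be the node sizes along its path. Then*
$$\frac{D-\frac{3}{\pi^2}\log^2n}{\log^{3/2}n}\ \Longrightarrow\ \mathcal N\Big(0,\frac{144\,\zeta(3)}{\pi^6}\Big),
\qquad
\frac1{\log^3n}\sum_{t<D}\log N_t\ \overset{P}{\to}\ \frac2{\pi^2}.$$

Since $\zeta(2)=\pi^2/6$, the center and variance are those of the critical beta-splitting tree.

### 4.3 Training Time Complexity

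As in [1, 4], we charge $dN\log N$ for sorting at a split node with $N$ points. Under uniform split sizes, the total charge is of order $Tdn\log^2n$.

**Corollary 1.** *Under Specifications 1–2 and Assumptions 1–2, for every $\varepsilon>0$ and any number $T$ of trees, the total charge is at least $(2/\pi^2-\varepsilon)\,Tdn\log^3n$ with probability tending to one.*

For bounded patch sizes, the estimate in [1] thus cannot be proved without a hypothesis on the data or on the splits. All proofs are in Appendix A.

## 5 Discussion

In the setting of Section 4, end cuts cost a typical branch one extra factor of $\log n$. Additional candidates raise the winning gain but leave the law of its location unchanged to first order. Forcing each child to receive a fixed fraction of the node, as the consistency theorem in [1] does, restores depth $O(\log n)$.

The proofs use each restriction. Balanced classes make large gains no more likely near the ends than in the center, per unit of $x$ and up to a constant. Small overlap keeps a branch from reusing the features that it has cut. We make no claim about unbalanced classes, bootstrap samples with repeated points, or fixed dimension. Theorem 2 concerns a typical branch, so it bounds the total cost only from below. The results are asymptotic, and we have not tested their accuracy at practical sample sizes.

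## Appendix A. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $\alpha$. Write
$$\ell=\log n,\quad \lambda=\log\ell,\quad \kappa=\log d+\lambda,\quad L=\log N,\quad \psi(y)=\sqrt y\,e^{-y}.$$
Note that $\kappa\le C\ell$. Call a state $(N,\rho)$ *regular* if
$$N\ge N_*:=\kappa^2\ell^{1/10}\qquad\text{and}\qquad|\rho-\tfrac12|\le\kappa^{-1/2}\ell^{-1/100}.$$
Reversing an ordering exchanges $k$ and $N-k$, so each estimate for the left half of a node also holds for the right half.

We use the Hoeffding and Bernstein inequalities, which remain valid for sampling without replacement [15], and three further results.

* **Pickands' estimate** [16, Chapter 12]. Let $U$ be the centered stationary Gaussian process with covariance $e^{-|x-x'|/2}$. Then $\mathbb P(\sup_{[0,1]}|U|\ge z)\asymp ze^{-z^2/2}$ for $z\ge1/2$.
* **Nazarov's inequality** [17]. Let $\gamma_1,\dots,\gamma_m$ be jointly Gaussian, with arbitrary means and with variances at least $\sigma^2$. Then $\max_j\gamma_j$ lies in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log m}+2)/\sigma$.
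* **The martingale central limit theorem** [18, Corollary 3.1]. Consider an array of martingale differences whose conditional variances have sum tending to a constant $\sigma^2$ in probability, and whose absolute third moments have sum tending to zero. Its row sums converge in law to $\mathcal N(0,\sigma^2)$.

### A.1 Reduction to the Fresh Chain

**Lemma 1.** *The first $Q$ steps of the path of a uniformly chosen training point can be coupled with the fresh chain so that they agree with probability at least $1-4Q^2d\omega$.*

*Proof.* We may generate the path by choosing each child with probability proportional to its size. Draw the $Qd$ atoms for its first $Q$ nodes in advance, each with an independent uniform priority for breaking ties. With probability at least $1-Qd\omega$, none meets $\mathcal I$. Condition on such atoms and on the labels.

Call a draw *isolated* if its support is disjoint from the supports of all the other draws. Let $b_t$ count the non-isolated draws at step $t$. Before conditioning, $\mathbb Eb_t\le Qd^2\omega$.

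Form a second run by replacing the projections and the priority of each non-isolated draw with new independent uniform variables. By Assumption 2, this run is the fresh chain. It is independent of the true projections of the non-isolated draws.

Consider the node at step $t$ of the second run. By symmetry, a given non-isolated draw, in either its true or its replaced version, beats all $d-b_t$ isolated draws there with probability $1/(d-b_t+1)$. The probability that any of them does so is at most
$$\min\Big\{1,\frac{2b_t}{d-b_t+1}\Big\}\le\frac{3b_t}{d}.$$
If this happens at no step, the two runs agree. Summing over $t$ and averaging over the atoms gives a failure probability of at most $Qd\omega+3Q^2d\omega$. ∎

### A.2 Tails of the Gain

In this subsection we consider one uniform ordering with $\rho\in[0.45,0.55]$.

**Lemma 2.** *Let $y\ge1$.*

*(a) For every $k$, $\ \mathbb P(G_k\ge y)\le Cy^{-1/2}e^{-y}$.*

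*(b) For $1\le k_0\le k_1\le N/2$, $\ \mathbb P(\max_{k_0\le k\le k_1}G_k\ge y)\le C\,(1+\log(k_1/k_0))\,\psi(y)$.*

*(c) If $y$ exceeds an absolute constant, $N\ge y^2$ and $y(\rho-\frac12)^2\le1$, then $\mathbb P(\max_{N/4\le k\le N/2}G_k\ge y)\ge c\,\psi(y)$.*

*Proof.* (a) Take $k\le N/2$. For a possible value $s$ of $S_k$, put
$$G(s)=\frac{2Ns^2}{k(N-k)},\qquad \Lambda(s)=k\,\mathrm{KL}\Big(\rho+\frac sk\,\Big\|\,\rho\Big)+(N-k)\,\mathrm{KL}\Big(\rho-\frac s{N-k}\,\Big\|\,\rho\Big),$$
where KL is the Bernoulli relative entropy. Stirling's formula for the hypergeometric law gives
$$\mathbb P(S_k=s)\asymp k^{-1/2}e^{-\Lambda(s)}\qquad\text{for }|s|\le k/4. \tag{1}$$
It also gives $\mathbb P(S_k=s)\le C\sqrt k\,e^{-\Lambda(s)}$ for every $s$. Indeed, the prefactor is always $O(\sqrt N)$, and it is $O(1)$ for $k\le N/4$, because the class fraction on the right then stays away from 0 and 1.

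The second derivative of $\mathrm{KL}(u\|\rho)$ is $1/(u(1-u))\ge4+16(u-\frac12)^2$. Hence $\Lambda\ge G$ always, and $\Lambda\ge G+ck$ when $|s|>k/4$. It follows that $\mathbb P(S_k=s)\le Ck^{-1/2}e^{-G(s)}$ for every $s$.

Since $G\le4k$, we may assume $y\le4k$. Where $G(s)\ge y$, increasing $|s|$ by one increases $G$ by at least $2\sqrt{y/k}$. Summing the geometric series proves (a).

The other two parts use the classical comparison between a hitting probability and an expected sojourn time. Suppose $0\le i\le k$ and $k+i\le0.6N$. Given the first $k$ labels, $S_{k+i}$ has mean $S_k(N-k-i)/(N-k)$. Hoeffding's inequality therefore gives, conditionally,
$$Z_{k+i}=e^{-(x_{k+i}-x_k)/2}Z_k+\eta,\qquad\mathbb P(|\eta|>u)\le2e^{-cu^2k/i},\qquad x_{k+i}-x_k\asymp i/k. \tag{2}$$

(b) It suffices to treat $k_1\le2k_0$ and $y$ above a large constant. Let $V$ count the $k\in[k_0,k_1+k_0/y]$ with $G_k\ge y-C'$, for a large constant $C'$. By (a), $\mathbb EV\le Ck_0y^{-1/2}e^{-y}$.

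Suppose $G_k\ge y$ for some $k\in[k_0,k_1]$, and apply (2) at the first such $k$. Each index $k+i$ with $0\le i\le k_0/y$ is then counted with conditional probability at least $1/2$. So $\mathbb EV\ge\frac{k_0}{2y}\mathbb P(\max G_k\ge y)$, which proves (b).

(c) Now let $V$ count the $k\in[N/4,N/2]$ with $Z_k\in[\sqrt y,\sqrt y+1/\sqrt y]$. For each $k$, this window contains at least $c\sqrt{N/y}$ values of $s$. For these values, Taylor's formula gives
$$\Lambda(s)\le G(s)\big(1+C(\rho-\tfrac12)^2+Cy/N\big)\le y+C .$$
By (1), $\mathbb EV\ge cNy^{-1/2}e^{-y}$.

Apply (2) at the first counted index $k$. For $i\ge CN/y$, the conditional mean of $Z_{k+i}$ is at most $\sqrt y-ci\sqrt y/N$. Hence $k+i$ is counted with probability at most $2e^{-ciy/N}$. It follows that $\mathbb E[V\mid V>0]\le CN/y$, and so $\mathbb P(V>0)\ge c\psi(y)$. ∎

**Lemma 3.** *Let $h\le N/2$, $1\le K\le h/2$ and $y,z\ge1$, with $|\rho-\frac12|+z/\sqrt h\le0.05$. If the event $E$ is determined by $(S_k)_{h\le k\le N-h}$, then*
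$$\mathbb P\Big(E,\ \max_{k\le K}|Z_k|\ge\sqrt y+z\sqrt{K/h}\Big)\le C\log(2K)\,\psi(y)\,\mathbb P(E)+Ce^{-z^2}.$$

*Proof.* By Lemma 2(a), $\mathbb P(|Z_h|>z)\le Ce^{-z^2}$. Condition on the labels after position $h$, which determine $E$ and $Z_h$, and suppose $|Z_h|\le z$. The first $h$ labels form a uniform ordering whose class fraction lies in $[0.45,0.55]$. Denote its statistics by $S'_k$ and $Z'_k$. Then $S_k=S'_k+(k/h)S_h$, which gives
$$|Z_k|\le|Z'_k|+\sqrt{k/h}\,|Z_h|.$$
Now apply Lemma 2(b) to $Z'$. ∎

### A.3 Gaussian Approximation on a Circle

In this subsection and the next, the state is regular and $L\ge\ell^{1/5}$. In particular, $N$ exceeds every fixed power of $\ell$. Put
$$K=\lceil\ell^{40}\rceil,\qquad g=20\lambda,\qquad\delta=\ell^{-8},\qquad v=\rho(1-\rho).$$
We regard $[-L,L]$ as a circle by identifying its endpoints.

**Lemma 4.** *A uniform ordering can be coupled with a white noise $w$ on this circle so that the process*
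$$\xi(x)=\int_{x-g}^xe^{-(x-x')/2}\,dw(x')$$
*has the following property with probability at least $1-n^{-\alpha-1}$:*
$$|Z_k-\sqrt{2v}\,\xi(x)|\le\delta\qquad\text{whenever }K\le k\le N-K\text{ and }|x-x_k|\le2/K .$$
*Moreover, $\mathbb P(\sup_J|\xi|\ge z)\asymp ze^{-z^2/2}$ for every arc $J$ of length one and $1\le z\le\ell^{2/3}$.*

*Proof.* By taking $C$ large, we can make each bound below hold for all $k\in[K,N-K]$ outside an event of probability $n^{-\alpha-2}$. Write $\bar k=\min(k,N-k)$.

Start with $N$ independent Bernoulli($\rho$) labels, with centered partial sums $A_k$. Embed the first half, read forwards, and the second half, read backwards, in independent Brownian motions. For this use Skorokhod's embedding by successive exits of the increments from $(-\rho,1-\rho)$. The exit times have mean $v$ and uniformly exponential tails, so the $k$th embedding time is within $C\sqrt{k\ell}$ of $vk$. Over such a time interval, Brownian motion moves by at most $C\ell k^{1/4}$. Joining the halves gives a Brownian motion $B$ on $[0,N]$, with variance $v$ per unit time, such that
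$$\big|(A_k-\tfrac kNA_N)-(B(k)-\tfrac kNB(N))\big|\le C\ell\,\bar k^{1/4}.$$

Next, flip $|A_N|$ uniformly chosen labels of the kind that is in surplus. By permutation invariance, the result is a uniform ordering with exactly $N\rho$ ones. We have $|A_k|\le C\sqrt{k\ell}$ and $|A_N|\le C\sqrt{N\ell}$. For $k\le N/2$, the number of flips among the first $k$ labels is conditionally hypergeometric, with mean
$$|A_N|\tfrac kN\big(1+O(\sqrt{\ell/k})\big)=|A_N|\tfrac kN+O(\ell)=O(\sqrt{k\ell}).$$
By Bernstein's inequality, it is within $C\ell k^{1/4}$ of this mean. The same argument applies from the right end. Thus $|S_k-(A_k-\frac kNA_N)|\le C\ell\,\bar k^{1/4}$.

Standardize the bridge $B(r)-\frac rNB(N)$ and index it by $x=\log\frac r{N-r}$. The result is the process $U$ of Pickands' estimate, and we have shown that
$$|Z_k-\sqrt{2v}\,U(x_k)|\le C\ell K^{-1/4}\le C\ell^{-9}.$$
Within distance $2/K$ of $x_k$, the process $U$ changes by at most $C\sqrt{\ell/K}$.

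Finally, $U$ solves $dU=-\frac12U\,dx+dw$ for a white noise $w$. Restrict $w$ to $[-L,L]$ and view it on the circle. For $-L+g\le x\le L$,
$$\xi(x)=U(x)-\ell^{-10}U(x-g).$$
This range includes all the points in the lemma, since $x_K\ge-L+40\lambda$. Also $\sup_{[-L,L]}|U|\le\ell$ except with probability $e^{-c\ell^2}$. This proves the coupling. The tail estimate on $[0,1]$ follows from the same identity and Pickands' estimate. It extends to all arcs because the law of $\xi$ is rotation invariant. ∎

### A.4 Split Location Results

**Proposition 1.** *Let $\varphi$ be a fixed $C^1$ function with $|\varphi(x)|+|\varphi'(x)|=O(e^{-|x|/2})$. Uniformly over regular states with $L\ge\ell^{1/5}$, the cut of the fresh chain satisfies*
$$\mathbb E\,\varphi(x^*)=\frac1{2L}\int_{\mathbb R}\varphi(x)\,dx+O\Big(\frac{\lambda^8}{L^2}\Big).$$

*Proof.* Apply Lemma 4 independently to the $d$ orderings, and set
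$$R_k=\max_{j\le d}|Z_{j,k}|,\qquad R(x)=\sqrt{2v}\,\max_{j\le d}|\xi_j(x)| .$$
Then $k^*$ maximizes $R_k$. Let $x^\circ$ be the first maximizer of $R$ clockwise from an independent uniform point. By rotation invariance, $x^\circ$ is uniform on the circle, so
$$\mathbb E\varphi(x^\circ)=\frac1{2L}\int_{\mathbb R}\varphi+O(e^{-L/2}).$$

Call $[-5\lambda,5\lambda]$ the *center*, and call the complement of $[x_K,x_{N-K}]$ in the circle the *seam*. Both are arcs of length $O(\lambda)$. Call $k$ an *end index* if $k\notin[K,N-K]$.

Define $y>1$ by $d\psi(y)=\lambda^3/L$. Then $y\to\infty$ and $y\le2\kappa$, so regularity gives $y/(4v)=y+o(1)$. By Lemma 4, each $\sqrt{2v}|\xi_j|$ exceeds a level $\sqrt y+O(\delta)$ on a unit arc with probability of order $\psi(y)$.

We bound five events.

*(i) One of the $d$ couplings fails.* This has probability at most $1/n$.

*(ii) $R\le\sqrt y+3\delta$ throughout $[-L/2,L/2]$.* Restrictions of $\xi_j$ to arcs more than $g$ apart are independent. The interval contains $cL/\lambda$ unit arcs separated in this way. The probability is therefore at most $\exp(-cd\psi(y)L/\lambda)=e^{-c\lambda^2}$.

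*(iii) $R\ge\sqrt y$ both somewhere in the center and somewhere in the seam.* These two events are independent, so the probability is at most $(C\lambda d\psi(y))^2=O(\lambda^8/L^2)$.

*(iv) $R_k\ge\sqrt y$ both at an end index and at an index with $x_k$ in the center.* For one ordering, each of the two events has probability at most $C\lambda\psi(y)$, by Lemma 2(b). For two different orderings, the probabilities multiply. For the same ordering, apply Lemma 3 with $h=\lfloor N\ell^{-6}\rfloor$ and $z=\ell$. Since $z\sqrt{K/h}\le1/\ell$, the joint probability is at most $C\lambda^2\psi(y)^2+Ce^{-\ell^2}$. Summing over pairs of orderings gives $O(\lambda^8/L^2)$.

*(v) There are a point $x$ in the center and a point $x'$ at distance at least $\ell^{-2}$ from it, with $R(x),R(x')\ge\max R-2\delta$.* Cover the center by $O(\lambda\ell^2)$ intervals $J$ of length $\ell^{-2}/3$. Let $J^+$ be the open interval with the same midpoint and three times the length. The event implies that, for some $J$,
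$$\Big|\max_JR-\max_{x\notin J^+}R(x)\Big|\le2\delta. \tag{3}$$
Let $b$ be the trapezoidal function equal to 1 on $J$ and 0 outside $J^+$. A Neumann series solves
$$f(x)-e^{-g/2}f(x-g)=b'(x)+\tfrac12b(x)$$
on the circle, with $\|f\|_2\le C\ell$. The operator $\frac d{dx}+\frac12$ is injective on periodic functions, so $\int_{x-g}^xe^{-(x-x')/2}f(x')\,dx'=b(x)$.

Projecting the $j$th white noise onto $f$ now gives $\xi_j=\xi_j^\perp+\gamma_jb$. Here $\gamma_j$ is centered Gaussian, is independent of $\xi_j^\perp$, and has standard deviation $1/\|f\|_2\ge c/\ell$. Condition on all the $\xi_j^\perp$. The second maximum in (3) is then fixed. The first is the maximum of $2d$ variables of the form $\pm\sqrt{2v}\,\gamma_j+\text{constant}$. By Nazarov's inequality, (3) has probability at most $C\delta\ell^{3/2}$. Event (v) thus has probability $O(\lambda\ell^{-9/2})$.

Since $L\le\ell$, the five events have total probability $O(\lambda^8/L^2)$. Suppose that none occurs. We claim that $|x^*-x^\circ|\le\ell^{-2}$ whenever one of the two points lies in $[-4\lambda,4\lambda]$.

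First suppose $|x^\circ|\le4\lambda$. The nearest $x_k$ is in the center, and $R_k\ge\max R-\delta>\sqrt y$. By (iv), $k^*$ is not an end index. Hence $R(x^*)\ge\max R-2\delta$, and (v) gives the claim.

Now suppose $|x^*|\le4\lambda$. By (i), $R(x^*)$ is within $2\delta$ of the maximum of $R$ outside the seam. By (ii), it exceeds $\sqrt y$. By (iii), $x^\circ$ is therefore outside the seam, and (v) again gives the claim.

If neither point lies in $[-4\lambda,4\lambda]$, then $\varphi$ is $O(\ell^{-2})$ at both. So in every case $|\varphi(x^*)-\varphi(x^\circ)|=O(\ell^{-2})$ outside the five events. ∎

**Proof of Theorem 1: The root split.** By Chebyshev's inequality, the initial state is regular with probability $1-o(1/\ell)$. Lemma 1 with $Q=1$ also has error $o(1/\ell)$. Apply Proposition 1 to smooth, compactly supported functions that approximate the indicator of $[\log\frac a{1-a},\log\frac b{1-b}]$ from above and below. The substitution $dx=du/(u(1-u))$ gives the result. ∎

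### A.5 Class Balance and Small Nodes

**Lemma 5.** *From a regular state, both children have at least $N/64$ points with probability at least $cL^{-6}$.*

*Proof.* Regularity implies $L\to\infty$. Define $y>1$ by $d\psi(y)=L^{-6}$, so that $6\log L\le y\le12\kappa$. Lemma 2(c) applies. It shows that $E=\{\max_{N/4\le k\le N/2}G_k\ge y\}$ has probability at least $c\psi(y)$ for each ordering.

Apply Lemma 3 at both ends, with $h=\lceil N/4\rceil$, $K=\lfloor h/16\rfloor$, $z=2\sqrt y$, and $y/4$ in place of $y$. The probability that $E$ occurs and some cut within $K$ of an end has gain at least $y$ is at most
$$CL\,\psi(y/4)\,\mathbb P(E)+Ce^{-4y}=o(\mathbb P(E)).$$
So with probability at least $c\psi(y)$, a given ordering reaches gain $y$, and does so only at cuts that leave at least $N/64$ points on each side.

By Lemma 2(b), all other orderings stay below $y$ with probability at least $1-CdL\psi(y)\ge1/2$. Adding the $d$ resulting disjoint events gives $cd\psi(y)=cL^{-6}$. ∎

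Let $(N_t,\rho_t)$ be the fresh chain, let $L_t=\log N_t$, and let $D$ be its stopping time. Let $\tau$ be the first time at which the state is not regular. Let $\sigma\le\tau$ be the first time at which the state is not regular or $L_t<\ell^{1/5}$.

**Lemma 6.** *With probability tending to one, $L_\sigma<\ell^{1/5}$. Moreover, $D-\sigma=O_P(\ell^{7/5})$.*

*Proof.* A split as in Lemma 5 multiplies $N_t$ by at most $63/64$. At most 45 such splits can start with $N_t\in[2^j,2^{j+1})$. Hence
$$\mathbb E\,\#\{t<\tau:\ 2^j\le N_t<2^{j+1}\}\le Cj^6. \tag{4}$$
Summing over $j\le C\ell^{1/5}$ gives $\mathbb E(\tau-\sigma)\le C\ell^{7/5}$.

Because the child is chosen in proportion to its size, $\rho_t$ is a martingale. Given a split with gain $G$, its increment has variance $G/(2N_t)$. At a regular state, Lemma 2(b) gives $\mathbb P(G\ge y)\le CdL\psi(y)$, so $\mathbb EG\le C\kappa$. By (4),
$$\mathbb E(\rho_\tau-\tfrac12)^2\le\frac1{4n}+C\kappa\sum_{2^j\ge N_*/2}j^62^{-j}\le\frac{C\lambda^6}{\kappa\,\ell^{1/10}} .$$
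By Chebyshev's inequality, $\rho_\tau$ satisfies the balance condition in the definition of regularity with probability tending to one. In that case $N_\tau<N_*$, and hence $L_\sigma<\ell^{1/5}$.

It remains to bound $D-\tau$ when $N_\tau<N_*$. If $\kappa\le\sqrt\ell$, then $D-\tau\le N_*\le\ell^{11/10}$.

Otherwise, put $r=\lfloor\log d/(2\log N_*)\rfloor\ge c\kappa/\lambda$. Consider a node of size less than $N_*$ with $m\ge1$ minority labels. An ordering begins with $\min(r,m)$ minority labels with probability at least $N_*^{-r}\ge d^{-1/2}$. So, except with probability $N_*e^{-\sqrt d}\to0$, some ordering does this at every remaining step.

When $m>r$, such an ordering has $G_r\ge r/2$, so the size-weighted impurity falls by at least $r/2$. That impurity starts below $N_*/2$. When $m\le r$, the ordering separates the classes, and the chain stops after this step. Therefore $D-\tau\le N_*/r+1\le C\lambda\ell^{11/10}$. ∎

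### A.6 Depth and Training Time Results

**Proof of Theorem 2: The depth of a typical point.** We first treat the fresh chain. Let $\mathbb E_t$ denote expectation given its first $t$ steps, and put $J_t=L_t-L_{t+1}$. With $u=e^x/(1+e^x)$, define
$$\varphi_r(x)=u\log^r\frac1u+(1-u)\log^r\frac1{1-u}.$$
Then $\mathbb E_tJ_t^r=\mathbb E_t\varphi_r(x^*)$, and
$$\int_{\mathbb R}\varphi_r=2\int_0^1\frac{\log^r(1/u)}{1-u}\,du=2\,r!\,\zeta(r+1).$$
For $t<\sigma$ and $1\le r\le4$, Proposition 1 gives
$$\mathbb E_tJ_t^r=\frac{r!\,\zeta(r+1)}{L_t}+O\Big(\frac{\lambda^8}{L_t^2}\Big).$$

Let $\Delta_t=L_t^2-L_{t+1}^2=2L_tJ_t-J_t^2$, so that $0\le\Delta_t\le2L_tJ_t$. Put $\mu=2\zeta(2)=\pi^2/3$. For $t<\sigma$,
$$\mathbb E_t\Delta_t=\mu+O(\lambda^8/L_t),\qquad\operatorname{Var}_t\Delta_t=8\zeta(3)L_t+O(\lambda^8),\qquad\mathbb E_t\Delta_t^3\le CL_t^2. \tag{5}$$
In particular, $\mathbb E_t\Delta_t\ge1$. The $\Delta_t$ with $L_t\le z$ sum to at most $z^2$, so
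$$\mathbb E\,\#\{t<\sigma:L_t\le z\}\le z^2 .$$
Taking $z=\ell$ gives $\mathbb E\sigma\le\ell^2$. Summing over dyadic $z$ gives $\mathbb E\sum_{t<\sigma}1/L_t\le C\ell$.

Define the martingale $M_t=\sum_{s<t\wedge\sigma}(\Delta_s-\mathbb E_s\Delta_s)$. By (5) and the last bound,
$$L_t^2=\ell^2-\mu t-M_t+O_P(\ell\lambda^8)\qquad\text{uniformly in }t\le\sigma. \tag{6}$$
Doob's inequality gives $\max_t|M_t|=O_P(\ell^{3/2})$. By Lemma 6 and (6) at $t=\sigma$,
$$\sigma=\frac{\ell^2-M_\sigma}{\mu}+o_P(\ell^{3/2}),\qquad D=\sigma+o_P(\ell^{3/2}). \tag{7}$$
Together, (6) and (7) imply
$$\frac1{\ell^3}\sum_{t<\sigma}L_t\ \overset P\to\ \int_0^{1/\mu}\sqrt{1-\mu s}\,ds=\frac2{3\mu}=\frac2{\pi^2}. \tag{8}$$
The steps after $\sigma$ add $o_P(\ell^3)$ to the sum. This proves the second assertion for the chain.

By (5) and (8), the conditional variances of the increments of $M/\ell^{3/2}$ have sum tending to $16\zeta(3)/(3\mu)$ in probability. Their absolute third moments have sum at most $C\ell^{2}\,\mathbb E\sigma/\ell^{9/2}=O(\ell^{-1/2})$. The martingale central limit theorem and (7) now show that $(D-\ell^2/\mu)/\ell^{3/2}$ converges in law to a centered normal variable with variance
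$$\frac{16\,\zeta(3)}{3\mu^3}=\frac{144\,\zeta(3)}{\pi^6}.$$

Finally, the chain stops within $Q=\lceil\ell^2\rceil$ steps with probability tending to one. By Specification 2, $4Q^2d\omega\to0$. Lemma 1 therefore transfers both assertions to the tree. ∎

**Proof of Corollary 1: The sorting cost.** For each tree and each training point, sum $\log N$ over the split nodes on that point's path. The total charge is $d$ times the sum of these $Tn$ nonnegative quantities. By Theorem 2, the expected fraction of them below $(2/\pi^2-\varepsilon/2)\ell^3$ tends to zero. By Markov's inequality, this fraction tends to zero in probability, and the bound follows. ∎
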